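# VERTEX-RESTRICTED NETWORK LOCATION WITH PLANAR LINKAGES, AND SHORTEST DISJOINT PATHS WITH TERMINALS ON FEW FACES

Claude

*Autonomous unpublished manuscript*

We consider locating new facilities at vertices of a tree with unit arcs, so as to minimize a sum of convex nondecreasing functions of distances subject to distance bounds. When the graph of linked facilities is planar and contains $m$ existing facilities, we reduce this problem to $2^{O(m)}$ linear programs. The reduction extends to networks with cycles if the homotopy classes of the routes are prescribed and $m$ also counts the noncontractible faces of the linkage graph.

We apply it to finding vertex-disjoint paths of least total length in an undirected plane graph, where the number of paths is part of the input. Suppose the terminals lie on $h$ faces and $\ell$ terminal pairs are consecutive on a face. We solve this problem in time $2^{O(\ell)}L^{O(h)}$, where $L$ is the input size. The time is thus polynomial for any fixed number of faces when each path joins two different faces. Without a restriction on $\ell$, we prove that the problem is NP-hard even with one face and unit lengths.

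---

Erkut, Francis, Lowe and Tamir (1989), abbreviated henceforth as EFLT, showed that monotonic location problems on a tree are equivalent to mathematical programs, which in many cases are linear. Their facilities may lie inside arcs, and this freedom matters. In their closing example the unique optimum puts three facilities at midpoints of arcs and costs $3/2$, while the best solution at vertices costs 2. We study the vertex-restricted problem. We show that, for planar linkages, the obstruction seen in their example can occur only a limited number of times.

We are given a finite connected network $G$ with arcs of unit length, loops allowed. We are also given a connected *linkage graph* $N$, whose nodes are the facilities and whose edges are called *links*. At least one facility is *existing*, and existing facilities are fixed at vertices of $G$. The others are *new*.

A *layout* $X$ assigns to each facility a point of $G$, and to each link $e$ a *route*: a path between the locations of its ends that never reverses direction. The length of this route is $d_e(X)$. An initial layout is given explicitly, with all facilities at vertices. We consider only the layouts obtained from it by sliding the new facilities through $G$, with the routes trailing behind and pulled tight. On a tree this is no restriction, and $d_e(X)$ is the tree distance. On a network with cycles it prescribes the homotopy class of the routes, which need not be shortest paths.

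Each new facility is either *ordinary* or a *hub*, and no link has hubs at both ends. A layout is *admissible* if the ordinary facilities are at vertices and the hubs are at midpoints of arcs. In an admissible layout, $d_e(X)$ is half an odd integer if $e$ ends at a hub, and an integer otherwise. Each link has a bound $b_e$ of the same type. It also has a convex nondecreasing cost $f_e$, given by a table of its rational values at all possible lengths up to $b_e$. Our problem is as follows.

**Problem PV**

$$\text{Minimize } \sum_e f_e(d_e(X))$$

$$\text{subject to } d_e(X)\le b_e \text{ for all } e,\qquad X \text{ admissible.}$$

With a tree, linear costs and no hubs, **PV** is the multimedian problem of EFLT restricted to vertices.

Suppose $N$ is embedded in the plane. A face is *contractible* if the routes along its boundary form a contractible closed walk in $G$. Sliding does not affect this property. Let $m$ be the number of existing facilities plus the number of noncontractible faces; on a tree the latter number is zero. We solve **PV** in time $2^{O(m)}$ times a polynomial in the input size.

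Our principal application is to the following problem.

**Problem PD.** Given a connected undirected plane graph with nonnegative rational edge lengths, and distinct terminals $s_1,t_1,\dots,s_k,t_k$, find vertex-disjoint $s_j$–$t_j$ paths of least total length, or report that none exist.

Schrijver (1991) showed that *feasibility* can be decided in polynomial time, for arbitrary $k$, when the terminals lie on a fixed number $h$ of faces. For *minimum length* and arbitrary $k$, we know of polynomial algorithms only for special arrangements:

- one face, in the order $s_1,\dots,s_k,t_k,\dots,t_1$ (see van der Holst and de Pina 2002);
- one face, in the order $s_1,t_1,\dots,s_k,t_k$ (Borradaile, Nayyeri and Zafarani 2015);
- all sources on one face and all sinks on another (Colin de Verdière and Schrijver 2011, who also allow directed graphs).

To our knowledge the complexity for one face and a general order has remained open. We prove that this case is NP-hard. We also give an algorithm that, for every fixed $h$, is exponential only in the number of pairs whose terminals are consecutive on a face.

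There is also a literature for fixed $k$. Datta et al. (2018) treat one face by determinants, and Björklund and Husfeldt (2019) treat two paths in any undirected graph. Zhao and Xiao (2026) solve the problem in any undirected graph, with exponent $2^{O(k^2)}$. These methods are not polynomial when $k$ grows.

We draw on several earlier ideas. Half-integrality and persistency for convex location on a tree are due to Hirai (2015), and Section 1 proves the variants we need. Encoding disjoint paths by words on the dual graph, and enumerating their homotopy classes, are methods of Schrijver (1991, 1994). Our problem eventually becomes a binary one on a signed plane graph with few odd faces. Fiorini, Kober and McFarland (2026) solve the corresponding stable set problem in polynomial time when the number of odd faces is fixed. Our treatment of this step uses ideas of Nemhauser and Trotter (1975), Barahona (1982) and Conforti et al. (2020). The main new ingredient of the algorithm is a count showing that a suitable continuous optimum leaves only $O(m)$ odd faces.

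We now outline the paper. In Section 1 we solve the continuous problem and show that some solution of **PV** lies next to its optimum. In Section 2 we find that solution when $N$ is planar. Section 3 gives the algorithm for **PD**, and Section 4 the hardness proof. Section 5 returns to the example of EFLT, and may usefully be read alongside Section 2.

## 1. The Continuous Problem and Its Roundings

Planarity is not needed in this section. Let $T$ be the universal covering tree of $G$, with distance $d$. A layout is described by points $x_j\in T$, one for each facility, those of the existing facilities being fixed. For each link $e=ij$ the initial route determines an isometry $\gamma_e$ of $T$ such that

$$d_e(X)=d(x_i,\gamma_e x_j).$$

Tree distance is jointly convex (Dearing, Francis and Lowe 1976). Hence $d_e$ is convex when each facility moves at constant speed along a shortest path in $T$.

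We shift and scale the costs so that every table has integer entries and least entry zero. Put $M=2+2\sum_e f_e(b_e)$. We extend $f_e$ to the real line as follows: it is zero to the left of the table, linear between consecutive entries, and of slope $M$ to the right of $b_e$. The extension is convex and nondecreasing, so

$$F(X)=\sum_e f_e(d_e(X))$$

is convex.

A point is *half-integral* if it is a vertex or a midpoint, and a layout is half-integral if all its locations are. A half-integral layout that violates a bound has $F\ge M/2$, while every layout satisfying the bounds has $F<M/2$. Thus **PV** amounts to minimizing $F$ over admissible layouts.

**Half-Integrality Lemma.** *The minimum of $F$ over all layouts is attained by a half-integral layout, which can be found in polynomial time.*

**Proof.** We first round an arbitrary layout $Y$ without increasing $F$. For each $j$ choose a half-arc containing $y_j$. Let $\xi_j\in[0,1/2]$ be the distance from the end of this half-arc that is admissible for $j$.

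Consider a link $ij$. If its ends lie in different half-arcs of $T$, its length is $a\pm\xi_i\pm\xi_j$, where $a$ is a length of the admissible type. If they lie in the same half-arc, its length is $|\xi_i-\xi_j|$, unless one end is a hub, in which case its cost is zero. Therefore $F$ is affine on each part of the cube $\{0\le\xi_j\le1/2\}$ on which the order of the $\xi_j$ is fixed. Round $\xi_j$ to $1/2$ if $\xi_j>\theta$, and to 0 otherwise. For $\theta$ uniform on $(0,1/2)$ the mean cost is $F(Y)$, so some threshold gives the required layout.

Next, given a half-integral $X$, we minimize $F$ subject to $d(x_j,y_j)\le1/2$ for all $j$. For each new facility introduce a probability distribution $\mu_j$ on $x_j$ and its neighboring half-integral points. Existing facilities get point masses. With $W$ denoting transportation distance in $T$, minimizing

$$\sum_{e=ij} f_e\big(W(\mu_i,\gamma_e\mu_j)\big)$$

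is a linear program of polynomial size.

Representing a point by the distribution on the two ends of its half-arc that has the point as its mean preserves distances. Hence this program is a relaxation. Conversely, replace each $\mu_j$ by its barycenter, the point minimizing mean squared distance. On a tree, the distance between two barycenters is at most the transportation distance between the distributions (Sturm 2003). Barycenters also commute with isometries, so the relaxation is exact. Explicitly, if one neighbor of $x_j$ has mass $p$ and the other neighbors have total mass $p'<p$, the barycenter lies at distance $(p-p')/2$ toward that neighbor. If there is no such neighbor, it is $x_j$.

Starting from the initial layout $X^0$, we alternate this local minimization with rounding until $F$ no longer decreases. Any layout with $F\le F(X^0)$ satisfies

$$d_e\le b_e+1+\sum_{e'}d_{e'}(X^0).$$

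Every facility is joined in $N$ to an existing one. Hence these layouts form a compact set, and the two positions of a facility in any two of them are within a polynomially bounded distance $R\ge1$. By convexity, each iteration removes at least a fraction $1/(2R)$ of the gap to the minimum. Since $2F$ is an integer on half-integral layouts, polynomially many iterations suffice. This completes the proof.

Let $X$ be half-integral. A facility is *misplaced* if its location is not admissible for it. A *rounding* of $X$ moves every misplaced facility a distance $1/2$ and leaves the others where they are. Every rounding is admissible.

Consider a link $e=ij$ of length $t>0$ in $X$. Let $a_i=1/2$ if $i$ is misplaced, and $a_i=0$ otherwise. Let $\sigma_i=-1$ if $i$ sets out along the route of $e$, and $\sigma_i=1$ otherwise. Define $a_j$ and $\sigma_j$ likewise. After rounding, the length of $e$ is $|t+\alpha|$, where $\alpha=\sigma_ia_i+\sigma_ja_j$. The number $t+\alpha$ is negative only when it equals $-1/2$ and $e$ ends at a hub. Hence in every case the new cost of $e$ is

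$$f_e(t+\sigma_ia_i+\sigma_ja_j). \tag{1}$$

**Rounding Lemma.** *If $X$ is any half-integral minimizer of $F$, then some rounding of $X$ minimizes $F$ over all admissible layouts.*

**Proof.** Let $Y$ be admissible, and write $d(x_j,y_j)=a_j+r_j$, where $r_j$ is a nonnegative integer. Obtain $Y'$ from $X$ by moving each $j$ a distance $a_j$ toward $y_j$. Obtain $X^\epsilon$ from $X$ by moving each $j$ a distance $\epsilon r_j$ toward $y_j$. We claim that every link satisfies

$$f_e(d_e(Y))-f_e(d_e(Y'))\ \ge\ \frac{d}{d\epsilon}f_e(d_e(X^\epsilon))\Big|_{\epsilon=0^+}. \tag{2}$$

The right sides have a nonnegative sum because $X$ is optimal. So (2) gives $F(Y')\le F(Y)$, as required.

Suppose first that $t=d_e(X)>0$. Define $\sigma_i,\sigma_j$ by the motions toward $Y$, and put $\rho=\sigma_ir_i+\sigma_jr_j$. For small $\epsilon$ we have $d_e(X^\epsilon)=t+\epsilon\rho$. Convexity of $d_e$ between $X$ and $Y$ gives $d_e(Y)\ge t+\alpha+\rho$. By (1) it suffices to show that

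$$f_e(t+\alpha+\rho)-f_e(t+\alpha)\ge f_e'(t;\rho), \tag{3}$$

where the right side is the directional derivative.

If exactly one end is misplaced, then $f_e$ is affine on $[t-1/2,t+1/2]$. Its slope there is a subgradient at $t+\alpha$, which gives (3). Otherwise, either $\alpha=0$, or $\sigma_i=\sigma_j$ and so $\alpha\rho\ge0$. In both cases (3) follows from convexity.

Suppose now that $t=0$. If $e$ ends at a hub, then $d_e(Y')=1/2$ and $f_e$ vanishes up to $1/2$, so (2) is immediate. Otherwise $a_i=a_j$. If both ends set out in the same direction, put $\alpha=0$ and $\rho=|r_i-r_j|$. If not, put $\alpha=a_i+a_j$ and $\rho=r_i+r_j$. Then $d_e(X^\epsilon)=\epsilon\rho$ for small $\epsilon$, while $d_e(Y')=\alpha$ and $d_e(Y)\ge\alpha+\rho$. Again (3) holds by convexity. This completes the proof.

## 2. The Planar Case: Equivalent Linear Programs

From now on $N$ is a plane graph. Given a layout, call a link *positive* if its route has positive length. Each end of a positive link leaves its facility in a definite *direction* in $G$, and we say that the facility *uses* that direction. Let $\delta_j$ be the number of directions used by $j$.

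A *cluster* is a component of the graph obtained from $N$ by deleting the positive links. Its facilities share one location. A layout is *taut* if every cluster without an existing facility uses at least two directions.

A half-integral minimizer of $F$ can be made taut in polynomial time. If a cluster of new facilities uses only one direction, move it a distance $1/2$ that way. No route gets longer, and the total route length falls by at least $1/2$.

In each cluster, give a sign $\pm1$ to every direction used, choosing opposite signs when exactly two are used. For a positive link whose ends have signs $o$ and $o'$, put $\kappa_e=-oo'$. For the other links put $\kappa_e=1$. A face is *odd* if the product of the $\kappa_e$ along its boundary walk is $-1$.

**Counting Lemma.** *In a taut layout:*

*(a) $\sum_j\max\{\delta_j-2,0\}\le16m$;*

*(b) at most $7m$ faces are odd.*

**Proof.** We may assume that some link is positive. Call a face *active* if its boundary walk contains a positive link. Two successive traversals of positive links in this walk meet at a cluster and form a *corner*. The corner is a *return* if its two link ends have the same direction, and a *change* otherwise. Let $r(\phi)$ be the number of returns of the face $\phi$, and $c(C)$ the number of changes at the cluster $C$.

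Take a thin neighborhood of $C$ in the plane, and let $\beta(C)\ge1$ be the number of its boundary circles that are crossed by positive links. The corners at $C$ are the arcs into which these links cut the circles. Each remaining circle runs around an inactive face.

Let $E_+$ be the number of positive links and $A$ the number of active faces. Euler's formula, applied to each cluster and to $N$, gives

$$\sum_C(2-\beta(C))-E_++A=2.$$

There are $2E_+$ corners. With $\eta(C)=2\beta(C)+c(C)-4$ we therefore obtain

$$\sum_C\eta(C)+\sum_{\phi\text{ active}}(r(\phi)-2)=-4. \tag{4}$$

Every term of (4) is at least $-2$. A circle cannot carry exactly one change, so $\eta(C)<0$ only if $\beta(C)=1$ and $c(C)=0$. Then $C$ uses one direction, and by tautness it contains an existing facility.

The boundary of a contractible active face lifts to a nonconstant closed walk in $T$. The subtree covered by this walk has at least two leaves. Since routes never reverse, each leaf accounts for a return, so $r(\phi)\ge2$.

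Thus at most $m$ terms of (4) are negative, and *the positive terms sum to at most $2m$.*

Call $C$ *branching* if it uses at least three directions. Such a cluster has $c(C)\ge3$ if $\beta(C)=1$, and $c(C)\ge2$ if $\beta(C)=2$. So in every case $\eta(C)\ge1$, and consequently

$$c(C)\le3\eta(C),\qquad c(C)+\beta(C)\le4\eta(C). \tag{5}$$

For (a), let $C$ be branching. Divide the link ends on each of its circles into maximal runs with the same direction. By (5) there are at most $4\eta(C)$ runs. Join each facility of $C$ with $\delta_j\ge3$ to the runs containing its link ends. This gives a simple bipartite planar graph in which $j$ has degree at least $\delta_j$. Such a graph has at most twice as many edges as nodes. Hence the sum of $\delta_j-2$ over these facilities is at most $8\eta(C)$, and (a) follows.

For (b), regroup the signs along an active face by corners. This shows that the face is odd exactly when an odd number of its corners have two equal signs. A return always has equal signs, and a change can have them only at a branching cluster. An odd face therefore has $r(\phi)=1$, or $r(\phi)\ge3$, or a change at a branching cluster. At most $m$ faces are of the first kind. By (5) and the bound on the positive terms, at most $6m$ are of the other two kinds together. This completes the proof.

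We next solve the binary problem to which the choice of a rounding will lead.

**Binary Lemma.** *Let a plane graph have edge signs $\kappa_e=\pm1$ and at most $\tau$ odd faces. For rational $c_j$ and $w_e\ge0$, the function*

$$\Phi(s)=\sum_jc_js_j+\sum_{e=ij}w_e\,|s_i-\kappa_es_j|$$

*can be minimized over $s_j\in\{-1/2,1/2\}$ in time $2^\tau$ times a polynomial.*

**Proof.** For a real vector $s$, let $s^\theta_j$ be the sign of $s_j$ if $|s_j|>\theta$, and zero otherwise. This operation is odd and nondecreasing in each coordinate, so

$$\Phi(s)=\int_0^\infty\Phi(s^\theta)\,d\theta. \tag{6}$$

Hence linear programming yields a minimizer $s^*$ over the cube $\{|s_j|\le1/2\}$ with entries in $\{0,\pm1/2\}$.

We may fix the nonzero entries of $s^*$. To see this, let $s$ be binary. Let $s'$ equal $s^*$ on the support of $s^*$, and $s$ elsewhere. Let $s''$ equal $s^*$ where $s^*$ and $s$ agree, and zero elsewhere. For small $\epsilon>0$, (6) gives

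$$\Phi((1-\epsilon)s^*+\epsilon s)=\epsilon\Phi(s')+(1-3\epsilon)\Phi(s^*)+2\epsilon\Phi(s'').$$

Convexity and $\Phi(s'')\ge\Phi(s^*)$ now imply $\Phi(s')\le\Phi(s)$.

After these entries are fixed, the function on the remaining cube has the same form up to a constant, and is minimized at zero. We treat each component of the remaining graph separately. It has at most $\tau$ odd faces, since each of its odd faces contains an odd face of the original graph. By homogeneity we may thus assume that the graph is connected and that $\Phi\ge0$ everywhere.

It is now enough to minimize over $s_j\in\mathbb Z+1/2$. Indeed, by (6), replacing each such $s_j$ by half its sign does not increase $\Phi$.

Orient the edges arbitrarily. The *circulation* of an edge vector around a face is its signed sum along the boundary walk. Choose *charges* $\pm1$ for the odd faces and 0 for the others, with sum zero. There are at most $2^\tau$ choices. For each, take an integer edge vector $\omega$ with these circulations, which is a flow in the dual graph. The signs $\kappa_e(-1)^{\omega_e}$ have product 1 around every face, hence around every cycle. After adding integer potential differences to $\omega$, we may therefore assume that $\kappa_e=(-1)^{\omega_e}$.

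Introduce variables $p_j^+\in\mathbb Z+1/2$ and $p_j^-\in\mathbb Z$. For $e=ij$ put

$$y'_e=p_i^+-p_j^{\kappa_e}-\omega_e/2,\qquad y''_e=p_j^{-\kappa_e}-p_i^-+\omega_e/2,$$

where the superscripts $\pm1$ stand for $\pm$. Both quantities are integers. Consider the problem

$$\text{minimize }\sum_jc_j(p_j^+-p_j^-)+\sum_ew_e\,(|y'_e|+|y''_e|). \tag{7}$$

With $s=p^+-p^-$ we have $y'_e+y''_e=s_i-\kappa_es_j$. So the objective of (7) is at least $\Phi(s)\ge0$. Each $y'_e$ and $y''_e$ is a difference of two variables plus a constant. After a shift of $p^+$ by $1/2$, problem (7) is thus a totally unimodular linear program, the dual of a minimum cost flow problem.

It remains to show that every binary $s$ has its exact cost in (7) for some choice of charges. Let $J$ be the set of edges with $s_i\ne\kappa_es_j$. A face boundary traverses $J$ an odd number of times exactly when the face is odd. In the dual graph, $J$ therefore decomposes into cycles and into trails that pair off the odd faces. Orienting these gives an edge vector $z$ with $|z_e|=|s_i-\kappa_es_j|$. Its circulation is $\pm1$ around the odd faces and zero around the others.

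Take the negatives of these circulations as charges. Then $z+\omega$ has zero circulations, so $z_e+\omega_e=u_i-u_j$ for some potential $u$. For either value of $\kappa_e$, the integer $z_e+\omega_e-(s_i-s_j)$ is even. Adding a constant to $u$, we can thus make every $u_j-s_j$ an even integer.

Set $p^\pm=(u\pm s)/2$. This vector is feasible in (7), and $y'_e-y''_e=z_e$. Hence

$$|y'_e|+|y''_e|=\max\{|y'_e+y''_e|,\ |y'_e-y''_e|\}=|s_i-\kappa_es_j|.$$

This completes the proof.

We can now give our result on location.

**Theorem 1.** *Suppose $N$ is a plane graph, and let $m$ be the number of existing facilities plus the number of noncontractible faces. Then* **PV** *can be solved in time $2^{O(m)}$ times a polynomial in the input size.*

**Proof.** Compute a taut half-integral minimizer $X$ of $F$. By the Rounding Lemma it suffices to find its best rounding.

Consider a misplaced hub $j$. Its links of length zero cost nothing in any rounding. By (1), a direction that it uses is at least as good as one that it does not use. If $\delta_j\le1$ we may therefore fix its move. If $\delta_j\ge3$ we try all $\delta_j$ directions. Since $\delta\le3^{\delta-2}$ for $\delta\ge3$, the Counting Lemma bounds the number of combinations by $3^{16m}$.

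The remaining misplaced facilities are the ordinary ones at midpoints and the hubs with $\delta_j=2$. Call them *binary*, since each has two moves. We need signs that distinguish the two moves, even for a hub in a branching cluster. For this purpose only, we construct an auxiliary layout $\tilde X$.

First move each binary hub a distance $1/4$ along one of its two directions. Its former cluster falls into pieces. Suppose a piece has no existing facility and now uses only one direction. Since $X$ is taut, the piece is joined to a moved hub by a link that formerly had length zero. Move every such piece a distance $1/4$ in its one direction, so that it joins the cluster of that hub.

Links positive in $X$ remain positive. Each cluster at a new location contains a moved hub, and so uses two directions. The pieces left behind keep the directions they had after the first move. Hence $\tilde X$ is taut.

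Choose signs for $\tilde X$. At most $7m$ faces are odd. The two moves of every binary facility correspond to the two directions of its cluster in $\tilde X$, and so have opposite signs. Let $s_j$ be half the sign of the chosen move.

By (1), a link of length $t>0$ between binary facilities costs $f_e(t-os_i-o's_j)$, where $o$ and $o'$ are the signs of its ends. A link of length zero between binary facilities joins two ordinary ones, and costs $f_e(|s_i-s_j|)$. In both cases the cost is a convex function of $y=s_i-\kappa_es_j\in\{-1,0,1\}$. It thus equals $w_e|y|$ plus an affine function, with $w_e\ge0$. Every other link contributes a constant or an affine function of one $s_j$.

The Binary Lemma therefore applies to $N$, with zero coefficients for the nodes and links not involved. We take the best rounding over all combinations. If it violates a bound, **PV** is infeasible. This completes the proof.

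## 3. Shortest Disjoint Paths

Let $D$ be the plane graph of an instance of **PD**. Suppose each terminal is assigned a position on the boundary of one of $h$ faces, called *holes*. We attach an edge of length zero at that position, inside the hole, and move the terminal to its free end. The terminals of a hole then have a cyclic order. A pair $s_j,t_j$ is *consecutive* if its two terminals are neighbors in the order of one hole. Let $\ell$ be the number of consecutive pairs.

From each hole remove a disk whose boundary passes through its terminals. The rest of the hole falls into *sectors*. The sectors and the other faces of $D$ are called *cells*. We form an instance of **PV** as follows.

- The network $G$ has one vertex and $k$ loops $g_1,\dots,g_k$. A route between vertex locations is thus a reduced word in these letters and their inverses.
- There is a facility for each cell, and a hub for each nonterminal vertex of $D$.
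- The existing facilities are one sector of each hole, and every sector lying between the terminals of a consecutive pair. The other cells are ordinary new facilities.
- Each edge of $D$ is crossed by a link joining the cells on its two sides. The link has bound 1, and its cost per unit is the length of the edge.
- Each hub is linked to the cell in each angle at its vertex, with bound $1/2$ and no cost.

The linkage graph is connected and plane. It has one face for each hole, bounded by the links that cross its terminal edges. All its other faces are triangles at hubs.

A *labeling* assigns words to the links that cross edges, subject to two conditions. The product around each nonterminal vertex of $D$ is trivial. When the cycle around a hole is traversed positively, the link at $s_j$ reads $g_j$ and the link at $t_j$ reads $g_j^{-1}$.

A labeling defines an initial layout. We join each hub to one of its cells by the empty route, and to the others by the routes that make its triangles contractible. Hence $m\le2h+2\ell$.

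**Routing Lemma.** *For any labeling, a feasible solution of* **PV** *yields a feasible solution of* **PD** *of no greater cost.*

**Proof.** Split the cycle around a hole at its existing facilities. By our choice of these facilities, the initial word along each stretch admits no cancellation. The ends of the stretch are fixed, so its reduced word never changes. The length of this word equals the number of links in the stretch, and each link has bound 1. Thus in every layout satisfying the bounds, admissible or not, each terminal link retains its letter.

Now take a feasible admissible layout, and lift a hub with its surrounding triangles to $T$. The hub is at the midpoint of an arc, with letter $g_j$ say, and all its cells are at the ends of that arc. So each edge at this vertex of $D$ carries either the empty word or $g_j^{\pm1}$, and an even number carry the latter.

The edges carrying $g_j^{\pm1}$ therefore form a subgraph whose only vertices of odd degree are $s_j$ and $t_j$. This subgraph contains an $s_j$–$t_j$ path. The $k$ subgraphs are vertex-disjoint, and their total length is the cost of the layout. This completes the proof.

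Conversely, a solution $P$ of **PD** defines a labeling. A link crossing path $j$ reads $g_j$ or $g_j^{-1}$, according to the side from which it crosses, and the other links read the empty word. Around any nonterminal vertex, the cells lift to one vertex of $T$ or to the two ends of one arc. The hub can thus be put at a midpoint within $1/2$ of all of them. This gives a feasible admissible layout whose cost is the length of $P$.

We do not know this labeling in advance, but we need it only up to sliding. The following lemma is proved in the Appendix. Here $L$ denotes the input size.

**Enumeration Lemma.** *In time $L^{O(h)}$ we can list labelings such that the labeling of every solution of* **PD** *is obtained from one of them by sliding cells other than sectors.*

Applying Theorem 1 to each listed labeling, and keeping the best result, gives the following.

**Theorem 2.** *For any number of pairs,* **PD** *can be solved in time $2^{O(\ell)}L^{O(h)}$ if the terminals lie on $h$ faces and $\ell$ pairs are consecutive.*

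**Corollary.** *For each fixed $h$,* **PD** *is solvable in polynomial time, with $k$ part of the input, if the terminals are assigned to $h$ faces and the two terminals of each pair are assigned to different faces.*

## 4. Terminals on One Face

We now show that the dependence on $\ell$ cannot be made polynomial unless P = NP. The Rounding Lemma is again the main tool. Here it excludes unintended routings.

**Theorem 3.** **PD** *is NP-hard when $k$ is part of the input, even if all terminals lie on the outer face, all edges have unit length, and all degrees are at most four.*

**Proof.** We reduce from finding the stability number $\alpha(H)$ of a connected cubic planar graph $H$, which is NP-hard (Mohar 2001).

*A drawing of $H$.* A planar graph can be drawn, in polynomial time, with vertices as disjoint vertical *bars* and edges as horizontal segments that meet only the bars of their two ends (Rosenstiehl and Tarjan 1986; Tamassia and Tollis 1986). By perturbing, we may assume that the bars have distinct abscissas, the edges have distinct heights, and edges meet bars at interior points. Place the drawing above a baseline of height zero.

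From the lower end of each bar drop a vertical line to the baseline. Draw a second line of the same height immediately to its right. Wherever an edge crosses one of these lines, subdivide the edge by a new short bar. Call the resulting graph $H'$. Each edge of $H$ has become a path with an odd number of edges. Give these edges the weights $1,2,1,\dots,2,1$ in order.

The bars with a common abscissa form a *column*. Number the bars of a column from the top, and let $y_i$ be the height of the upper end of bar $i$. An edge of $H'$ that passes across the vertical line of a column does so above that column's height $y_1$. Rescale so that the heights of all edges and bar ends are polynomially bounded positive multiples of 4.

*The graph $D$.* Around a column with $r$ bars, draw $r$ nested *arches* close to its vertical line. Arch $i$ starts on the baseline to the left of the line and climbs by unit steps to height $y_i$. It crosses the line by a single *top edge*, and descends by unit steps to the baseline. Its ends form a terminal pair.

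To make a *lens*, we double a subpath of an arch, so that two *branches* with common ends enclose a new face. Arch $i$ receives a large lens by doubling all of it above the lower end of bar $i$, including the top edge. This lens has an inner and an outer branch.

Follow an edge of $H'$, at height $y$, from the large lens of one of its bars to that of the other. It crosses the arches that enclose these two lenses in their columns, and no others. At each crossing make a small lens between heights $y-1$ and $y+1$. We obtain a row of lenses with large ones at both ends. For any two successive lenses in the row, identify the vertices at height $y$ on the branches that face each other. Call the resulting vertex a *contact*. A contact $v$ inherits the weight $w_v$ of its edge of $H'$.

The graph $D$ is connected and plane, with degrees at most four. Its terminals have degree one and lie on the outer face.

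Let $\Theta=1+4\sum_vw_v$. Give each unit step the *nominal length* $\Theta$. Give both top edges of arch $i$ the nominal length $\Theta(2y_1-2y_i+1)$, where $y_1$ refers to its column. The true length of an edge is its nominal length, less $w_v$ if it is incident with a contact $v$. These lengths are polynomially bounded positive integers, so subdivision makes them all equal to one. We work with the unsubdivided graph.

*A bound for one pair.* For a pair $j$ put $\Lambda_j=\Theta(2y_1+1)$, where $y_1$ refers to its column. A path joining the pair must cross the vertical line of that column. It either uses a top edge of the column or climbs above $y_1$. Its nominal length is therefore at least $\Lambda_j$. Equality holds only if it climbs monotonically, takes one such top edge, and descends monotonically. Call such a path *tight*. Any edge set that contains an $s_j$–$t_j$ path, and is not itself a tight path, has nominal length at least $\Lambda_j+\Theta$.

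*A continuous optimum.* Form the location problem of Section 3, using the terminal edges already present. Since $h=1$ and the pairs do not cross, all faces of the linkage graph are contractible. A layout therefore lifts to a placement of all facilities in $T$, with route lengths equal to tree distances. The two terminal links of pair $j$ traverse the same arc $A_j$ of $T$, and these arcs are distinct.

Define a layout $X$ as follows. A cell outside all lenses is put at the vertex of $T$ determined by the arches that enclose it. The interior of a lens on the arch of pair $j$ is put at the midpoint of $A_j$. At a contact, the cells above and below are at the same vertex of $T$, and we put the hub there. The two lens interiors at the contact are then each at distance $1/2$ from the hub, and at distance 1 from each other. Every other hub is put at the midpoint of the arc of its arch. This layout satisfies the bounds, and its cost is

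$$K=\sum_j\Lambda_j-2\sum_vw_v.$$

We claim that $X$ minimizes $F$. By Section 1, some minimizer satisfies the bounds, so consider any layout $Y$ that satisfies them.

Let $t$ be an interior point of $A_j$ at which no cell is located. Let $C_t$ be the set of edges of $D$ whose two cells are separated in $T$ by $t$. This set has even degree at every nonterminal vertex. By the first paragraph of the proof of the Routing Lemma, its only terminal edges are those of $s_j$ and $t_j$. So it contains an $s_j$–$t_j$ path.

Let $V_t$ be the set of contacts whose two lens interiors are separated by $t$. We assert that

$$\text{length}(C_t)+2\sum_{v\in V_t}w_v\ \ge\ \Lambda_j. \tag{8}$$

If $C_t$ is not a tight path, (8) follows from the choice of $\Theta$. If it is a tight path, it uses exactly one of the two lower edges at each contact that it visits. Every such contact is then in $V_t$, and (8) holds again.

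Integrate (8) over $A_j$ and sum over $j$. The first terms total at most the cost of $Y$. The two lens interiors at a contact are within distance 1, since both are linked to its hub. So the second terms total at most $2\sum_vw_v$. Hence $Y$ costs at least $K$, which proves the claim.

*The optimal paths.* A *selection* chooses one branch of every lens so that no contact is used twice. Selections exist, and each is a solution of **PD**. In a rounding of $X$ the only cells that move are the lens interiors, and each goes to an end of its arc. This chooses one branch of each lens, and the bounds forbid using a contact twice. By the Rounding Lemma and Section 3, some selection is therefore an optimal solution of **PD**.

For a selection, let $U$ be the set of bars whose outer branch is chosen. A row with $p$ small lenses has $p+1$ contacts, and each small lens uses exactly one of them. The row can thus be completed exactly when at most one of its two bars is in $U$. It leaves one contact unused if neither bar is in $U$, and none otherwise. The optimal length is consequently $K+2W^*$, where $W^*$ is the least total weight of edges with no end in $U$, over stable sets $U$ of $H'$.

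Let $S=U\cap V(H)$, and consider the path replacing an edge of $H$.

- If exactly one end is in $S$, the least possible contribution of the path is 0.
- If neither end is in $S$, the least possible contribution is 1.
- If both ends are in $S$, stability forces an edge of weight 2 to have no end in $U$.

Let $e(S)$ be the number of edges of $H$ inside $S$. Since $H$ is cubic, $|E(H)|-3|S|+e(S)$ of its edges have no end in $S$. The total weight is therefore at least

$$|E(H)|-3\,(|S|-e(S))\ \ge\ |E(H)|-3\alpha(H).$$

A maximum stable set of $H$ attains this bound. The optimal length thus determines $\alpha(H)$. This completes the proof.

Theorem 3 also shows that **PV** is NP-hard for plane linkage graphs when $m$ is unrestricted. Our algorithm is for undirected graphs only. One-way restrictions destroy the convexity used in Section 1.

## 5. An Example

Consider the example of EFLT. The tree has a center and three unit arcs, leading to existing facilities $v_1,v_2,v_3$. New facility $j$ pays its distance to $v_j$, and any two new facilities must be within distance 1. We drop the links that have no cost and a vacuous bound. Then $N$ is a triangle with three pendant links, which we draw outside it, and $m=3$.

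The continuous optimum puts facility $j$ at the midpoint of arc $j$, at total cost $3/2$. This layout is taut, and each facility is its own cluster. Each new facility has two changes, so its term in (4) is zero. Each existing facility contributes $-2$. The triangular face has three returns, since both of its links at each new facility leave toward the center. The outer face has a return at each existing facility. Thus (4) reads $-6+1+1=-4$, and both faces are odd.

Let $s_j=1/2$ mean that facility $j$ moves to $v_j$. The cost of a rounding is

$$\sum_j(1/2-s_j)+M\sum_{i<j}\max\{s_i+s_j,0\}.$$

There are two choices of charges, and hence two programs (7). The best rounding sends one facility to its leaf and the other two to the center, at cost 2.

The example also shows why we assume planarity. Replace the triangle by any graph with a given proper 3-coloring. Link each node of color $j$ to $v_j$, with unit cost and bound 1. A solution at vertices is then feasible exactly when the nodes at the center form a vertex cover, and its cost is their number. Vertex cover is NP-hard on such graphs, since subdividing every edge of a graph twice makes a 3-coloring easy to find. Without planarity, **PV** is thus NP-hard already for $m=3$.

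## Appendix

We prove the Enumeration Lemma. Let $N_0$ be the plane graph formed by the cells and the links that cross edges of $D$. It contains $h$ disjoint cycles around the holes. Extend them to a spanning subgraph $S$ that becomes a tree when each of these cycles is contracted. Apart from the holes, $S$ has one face, a disk $\Delta$. Every other link is a chord of $\Delta$, and its word equals the product along the boundary of $\Delta$ between its ends. So a labeling is determined by its words on $S$.

By sliding cells other than sectors, we can make the words on the pendant trees of $S$ empty. What remains of $S$ consists of the hole cycles and at most $2h$ paths, called *cuts*. The cuts end on hole cycles or at *branch nodes*, of which there are at most $h$. Further sliding puts the whole word of each cut on one of its links. It therefore suffices to list the possible words of the cuts. For $h=1$ there are no cuts and nothing to list, so assume $h\ge2$.

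The ends of the cuts divide the hole cycles into *intervals*. The boundary of $\Delta$ has $O(h)$ *sides*, namely the intervals and the two sides of each cut.

Let $P$ be a solution of **PD**, with its paths regarded as curves that start and end on the hole cycles. They cross the cuts at most $|E(D)|$ times in all, and form disjoint chords of $\Delta$. If a chord has both ends on the same side of a cut, an innermost such chord can be pulled across the cut. This changes no reduced word. We may thus assume that no such chord exists.

Call a pair *local* if its path is a single chord with both ends in one interval. Call it a *candidate* if its terminals lie in one interval and the terminals between them are paired among themselves. The candidates are known in advance, and any two are nested or disjoint. A local pair is a candidate, and every pair it encloses is local. The local pairs are therefore determined by the innermost nonlocal candidates. We claim that there are at most $6h$ of these.

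Close the path of each innermost nonlocal candidate by the part of its interval between its ends. We get disjoint simple closed curves. The regions into which they divide the sphere form a tree, with one edge for each curve. Mark the regions that contain a hole or a branch node; at most $2h$ are marked. Each curve borders the region containing its own hole, so each edge of the tree has a marked end.

Every leaf is marked. Otherwise one of the curves would bound a disk containing no hole and no branch node. Its path is nonlocal, and so crosses a cut. The cuts can enter and leave this disk only through the path. Some arc of a cut inside the disk then cuts off a subpath that crosses no cut. That subpath is a chord with both ends on the same side of a cut, which we have excluded.

The number of edges of the tree is at most the sum of the degrees of its marked nodes. This sum is at most twice their number plus the number of leaves, and hence at most $6h$. The claim follows, and there are $L^{O(h)}$ possibilities for the set of local pairs.

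Every other chord joins two different sides. The pairs of sides so joined form an outerplanar graph, and so there are $O(h)$ of them. There are $L^{O(h)}$ ways to specify these pairs and the number of chords for each.

Since chords do not cross, these numbers and the set of local pairs determine the whole chord diagram. Gluing the two sides of each cut, and tracing the curve from each $s_j$, gives the words of the cuts. We try all possibilities and discard those that do not produce a labeling. This completes the proof.

## References

BARAHONA, F. 1982. On the Computational Complexity of Ising Spin Glass Models. *J. Phys. A* **15**, 3241–3253.

BJÖRKLUND, A., AND T. HUSFELDT. 2019. Shortest Two Disjoint Paths in Polynomial Time. *SIAM J. Comput.* **48**, 1698–1710.

BORRADAILE, G., A. NAYYERI AND F. ZAFARANI. 2015. Towards Single Face Shortest Vertex-Disjoint Paths in Undirected Planar Graphs. *Proc. European Symposium on Algorithms.*

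COLIN DE VERDIÈRE, É., AND A. SCHRIJVER. 2011. Shortest Vertex-Disjoint Two-Face Paths in Planar Graphs. *ACM Trans. Algorithms* **7**, Article 19.

CONFORTI, M., S. FIORINI, T. HUYNH, G. JORET AND S. WELTGE. 2020. The Stable Set Problem in Graphs with Bounded Genus and Bounded Odd Cycle Packing Number. *Proc. ACM-SIAM Symposium on Discrete Algorithms.* arXiv:1908.06300.

DATTA, S., S. IYER, R. KULKARNI AND A. MUKHERJEE. 2018. Shortest $k$-Disjoint Paths via Determinants. *Proc. FSTTCS.*

DEARING, P. M., R. L. FRANCIS AND T. J. LOWE. 1976. Convex Location Problems on Tree Networks. *Opns. Res.* **24**, 628–642.

ERKUT, E., R. L. FRANCIS, T. J. LOWE AND A. TAMIR. 1989. Equivalent Mathematical Programming Formulations of Monotonic Tree Network Location Problems. *Opns. Res.* **37**, 447–461.

FIORINI, S., S. KOBER AND C. MCFARLAND. 2026. Odd Faces as a Parameter for Maximum Independent Set in Embedded Graphs. arXiv:2611.21256.

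HIRAI, H. 2015. L-Extendable Functions and a Proximity Scaling Algorithm for Minimum Cost Multiflow Problem. *Discrete Optim.* **18**, 1–37.

MOHAR, B. 2001. Face Covers and the Genus Problem for Apex Graphs. *J. Combin. Theory B* **82**, 102–117.

NEMHAUSER, G. L., AND L. E. TROTTER. 1975. Vertex Packings: Structural Properties and Algorithms. *Math. Program.* **8**, 232–248.

ROSENSTIEHL, P., AND R. E. TARJAN. 1986. Rectilinear Planar Layouts and Bipolar Orientations of Planar Graphs. *Discrete Comput. Geom.* **1**, 343–353.

SCHRIJVER, A. 1991. Disjoint Homotopic Paths and Trees in a Planar Graph. *Discrete Comput. Geom.* **6**, 527–574.

SCHRIJVER, A. 1994. Finding $k$ Disjoint Paths in a Directed Planar Graph. *SIAM J. Comput.* **23**, 780–788.

STURM, K.-T. 2003. Probability Measures on Metric Spaces of Nonpositive Curvature. *Contemp. Math.* **338**, 357–390.

TAMASSIA, R., AND I. G. TOLLIS. 1986. A Unified Approach to Visibility Representations of Planar Graphs. *Discrete Comput. Geom.* **1**, 321–341.

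VAN DER HOLST, H., AND J. C. DE PINA. 2002. Length-Bounded Disjoint Paths in Planar Graphs. *Discrete Appl. Math.* **120**, 251–261.

ZHAO, J., AND M. XIAO. 2026. Algorithms for Minimum-Sum Disjoint Paths in Undirected Graphs. arXiv:2612.20867.
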